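# Dynamic indexability and the asymptotic optimality of greedy index heuristics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Index heuristics for restless bandits are computed one bandit at a time, but the standard hypothesis for their asymptotic optimality, a global attractor, concerns the whole population. For irreducible finite-state multi-action bandits in continuous time, we replace it by a single-bandit condition, *dynamic indexability*. This asks that a bandit demand less resource at a higher charge than at a lower one, however the charge has previously moved between the two. For any $n$ such bandits, possibly all different but with uniform constants, the greedy index heuristic is within $O(n^{-1/2})$ per bandit of optimal at every budget. The condition is sharp up to the case of equality: an indexable bandit with distinct indices which strictly violates it can be mixed with a dynamically indexable multi-action bandit so that asymptotic optimality fails. We also disprove a theorem of Hodge and Glazebrook which states that indexability alone suffices for three-state bandits.

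*Keywords:* index heuristic; asymptotic optimality; multi-action restless bandit; global attractor; heterogeneous bandits

2020 Mathematics Subject Classification: Primary 90C40; Secondary 60J27, 93E20

## 1. Introduction

Gittins [3] showed that the discounted multi-armed bandit problem is solved by calibrating each project separately and activating the one of largest index. Whittle [16] carried this idea over to *restless* bandits, which keep moving when passive. Exact optimisation is then PSPACE-hard [11], but for *indexable* bandits a Lagrangian relaxation still supplies an index. Whittle conjectured that the resulting heuristic is asymptotically optimal when the number of bandits and the budget grow in proportion.

Weber and Weiss [14] found the conjecture to be false in general. They proved it for identical bandits whose fluid limit has a *global attractor*, and showed in [15] that this is automatic with three states. Glazebrook, Hodge and Kirkbride [4] developed indices and a *greedy index heuristic* for a divisible resource, which each bandit may receive at several levels; see also [10]. Hodge and Glazebrook [5], whose paper is our starting point, extended the conditional theorem of Weber and Weiss to that model. They also stated the corresponding three-state theorem.

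The attractor hypothesis has remained the obstacle. Verloop [13] assumes it for several classes of bandit, and notes the lack of general sufficient conditions. Gast, Gaujal and Yan [2] assume it to obtain exponential convergence rates. It has been verified in particular models, as in Fu, Moran and Taylor [1]. Other work avoids it by changing the policy [6, 7]. In this way Zhang, Hong and Wang [17] obtain a gap of $O(n^{-1/2})$ per bandit when all $n$ bandits differ, and Narasimha and Gast [9] obtain a related bound for model predictive control. These results do not say when the index heuristic itself can be trusted.

The appeal of an index is that it is computed without reference to the other bandits or to the budget. A global attractor has to be established afresh whenever either changes. We therefore ask for a property of a *single* bandit which guarantees asymptotic optimality in every population of bandits having it. We work with irreducible finite-state bandits in continuous time, attach to each indexable bandit a number $\Gamma$, its *margin*, and prove the following.

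* If the margins are positive, with uniform constants, the heuristic loses $O(\sqrt n)$ in total, for every budget and however the bandits differ (Theorem 1). This covers arbitrary finite mixtures of two-state two-action bandits, monotone birth–death bandits and weakly controlled indexable bandits (Proposition 1).
* If a bandit has distinct indices and negative margin, then a suitable mixture of it with a multi-action bandit of positive margin loses an amount of order $n$ (Theorem 2).
* The three-state theorem of [5] is false, already with three resource levels (Theorem 3).

Section 2 sets out the model and defines the margin. Section 3 proves the first two theorems. Section 4 gives the counterexample and a worked example, and Section 5 records what is left open.

## 2. The model and key ideas

A bandit has states $1,\dots,k$ and resource levels $0,\dots,A$. In state $i$ at level $a$ it earns reward at rate $g(i,a)$ and jumps to $i'$ at rate $\lambda_{ii'}(a)$. We write $Q(a)$ for the generator at level $a$. A *rule* $\sigma$ assigns a level to each state and is also regarded as a column vector. As in [5], its generator $Q^\sigma$ is assumed irreducible for every $\sigma$, with equilibrium law $\pi^\sigma$.

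A system consists of $n$ bandits, labelled by $l$, which move independently given their levels. The levels must at all times sum to an integer budget $B\in[0,\sum_lA_l]$. Let $R_{opt}$ be the largest long-run average total reward. Let $R_{rel}\ge R_{opt}$ be the corresponding value when only the long-run average consumption must equal $B$.

**Lemma 1.** *Each bandit has a constant $\kappa>0$ such that, however the levels are chosen and from any initial state, each state is occupied at time $1$ with probability at least $\kappa$.*

*Proof.* If $E$ is a non-empty proper set of states, some state outside $E$ has a positive rate into $E$ at every level. Otherwise some rule would make the complement of $E$ closed. Starting from any target state, we can therefore list the states so that each later one has, at every level, a positive rate to an earlier one. Divide $[0,1]$ into $k$ slots. In each slot, with probability bounded below, the bandit makes exactly one jump, to an earlier state, or stays put if it is at the target. ∎

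Thus initial conditions are forgotten at rate $(1-\kappa)^{\lfloor t\rfloor}$. The same listing shows that the system is irreducible under every stationary policy.

In the *$W$-charge problem*, a single unconstrained bandit pays $W$ per unit of resource per unit time. Let $r^W$ be its optimal gain and $h^W$ its bias. The optimality equation says that the *shortfall*
$$\Delta^W(i,a)=r^W-g(i,a)+Wa-(Q(a)h^W)(i)$$
has minimum zero over $a$ in each state. A rule is optimal exactly when its shortfall vanishes in every state.

**Definition 1.** A bandit is *indexable* if it has a *ladder* of rules $0=\sigma_0\le\sigma_1\le\dots\le\sigma_M=A$ and indices $I_1\ge\dots\ge I_M$ such that each *step* $\sigma_j-\sigma_{j-1}$ is a non-zero 0–1 vector, and $\sigma_j$ is optimal for $I_{j+1}\le W\le I_j$. Here $I_0=\infty$ and $I_{M+1}=-\infty$.

Every bandit which is indexable in the sense of [5] has a ladder. We fix one for each bandit, note that $M\le kA$, and write $u_j=\pi^{\sigma_j}\sigma_j$ for the mean consumption of $\sigma_j$.

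Merge the steps of all $n$ ladders into one list with indices $W_1\ge\dots\ge W_{m_0}$, and put $W_0=W_1$. Ties are broken in any fixed order consistent with each ladder. Let $\sigma_{l,j}$ be the rule reached by bandit $l$ after the first $j$ steps of the list, and let $Q_{l,j}$ be its generator. In system state $x$, the demand
$$D_j(x)=\sum_l\sigma_{l,j}(x_l)$$
rises with $j$ in increments of $0$ or $1$. The *greedy index heuristic* applies the rules $\sigma_{l,J}$, where the *cut-off* $J=J(x)$ is the least $j$ with $D_j(x)=B$. We write $X(t)$ for the resulting process and $R_{ind}$ for its average reward.

Let $d_j$ be the total mean consumption of the rules $\sigma_{l,j}$. Choose $j^*$ with $d_{j^*-1}\le B\le d_{j^*}$, and put $W^*=W_{j^*}$ and $\sigma_l^*=\sigma_{l,j^*}$. The terms $Q(a)h^W$ average to zero over time. Hence a policy of mean consumption $B$ earns $\sum_lr_l^{W^*}+W^*B$ less its mean total shortfall at $W^*$. A suitable mixture of the rules at $j^*-1$ and $j^*$ has mean consumption $B$ and no shortfall. Therefore
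$$R_{rel}=\sum_lr_l^{W^*}+W^*B,\qquad R_{rel}-R_{ind}=\mathbb E\sum_l\Delta_l^{W^*}\big(X_l,\sigma_{l,J}(X_l)\big),\tag{1}$$
with the expectation taken in equilibrium.

Our negative results need the relaxation to be tight. For identical bandits this is [5, Theorem 1]. The following proof adapts the virtual-advice policy of [6].

**Lemma 2.** *For copies of finitely many fixed indexable bandits, $R_{rel}-R_{opt}=O(\sqrt n)$.*

*Proof.* Simulate independent stationary chains $Y_l$ under the rules $\sigma_l^*$. Together they earn $R_{rel}+O(1)$. Give bandit $l$ the level $\sigma_l^*(Y_l)$, altering the levels of at most $|\sum_l\sigma_l^*(Y_l)-B|$ bandits to meet the budget. On average $O(\sqrt n)$ are altered. An unaltered bandit in the same state as $Y_l$ moves with it. Otherwise the two move independently.

Let $f_l$ be the mean meeting time of the pair in the absence of alterations. Lemma 1 gives $f_l\le1/\kappa$. The drift of $f_l$ is $-1$ for an unaltered unmatched pair, $0$ for an unaltered matched pair, and bounded for an altered pair. So on average $O(\sqrt n)$ pairs are unmatched. ∎

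Indexability makes mean demand fall as a *constant* charge rises. Under the heuristic, however, the effective charge $W_J$ moves. For $p<q$, a *schedule in $[p,q]$* is a piecewise constant function $j(\cdot)$ with values in $\{p,\dots,q\}$. It moves the law of a single bandit by $\dot z=zQ^{\sigma_{j(s)}}$. Taking extrema over all such schedules and all initial laws, set
$$u_t^+(p,q)=\sup z(t)\sigma_p,\qquad u_t^-(p,q)=\inf z(t)\sigma_q .$$
These are the greatest demand at the higher charge and the least demand at the lower charge. The first is non-increasing in $t$ and at least $u_p$. The second is non-decreasing in $t$ and at most $u_q$.

**Definition 2.** The *margin* of an indexable bandit is
$$\Gamma=\lim_{t\to\infty}\ \min_{p<q}\ \big[u_t^-(p,q)-u_t^+(p,q)\big].$$
The bandit is *dynamically indexable* if $\Gamma>0$.

A family of such bandits is *uniform* if it has common bounds on $k$, $A$, the rates and $|g|$, a common $\kappa$, and common $\tau,\gamma>0$ with $u_\tau^-(p,q)-u_\tau^+(p,q)\ge\gamma$ for all $p<q$.

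Every finite family of dynamically indexable bandits is uniform. Letting the schedule depend on the bandit's state gives a lower bound for $\Gamma$ from finite-horizon dynamic programs on $k$ states.

## 3. Results

### 3.1. A positive margin is sufficient

Put $\omega(m)=\max\{|W_j-W^*|:|j-j^*|\le m\}$.

**Theorem 1.** *For every uniform family there are $C,c>0$ such that the following hold for any $n$ of its members (repetitions allowed), any budget and any fixed tie-breaking order.*

*(a) From every initial state, for $m>0$ and $t\ge C\log(2+n/m)$,*
$$\mathbb P\big(|J(X(t))-j^*|>m\big)\le Ce^{-cm^2/n}.$$

*(b) We have*
$$R_{opt}-R_{ind}\le R_{rel}-R_{ind}\le C\sqrt n\,\min\Big\{1,\ \sum_{s=1}^\infty\omega(s\sqrt n)e^{-cs^2}\Big\}.$$

**Remark 1.** If the indices are evenly spread, in the sense that $\omega(m)=O(m/n)$ for $m\ge\sqrt n$, the *total* loss is bounded as $n\to\infty$. If $\omega(c'n)=0$ for a fixed $c'>0$, as for finitely many types at a non-degenerate budget, the loss is exponentially small. This is the rate obtained in [2] under an attractor hypothesis.

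We shall use Bernstein's inequality for martingales [12]. If $M_0=0$, the jumps of $M$ are at most $b$ in size and $\langle M\rangle\le v$, then
$$\mathbb P(\sup|M|\ge y)\le2\exp\{-y^2/(2v+2by)\}.\tag{2}$$

The cut-off depends on the states of the bandits, whereas a schedule does not. To bridge this difference, define the *shadow* $z_l$ of bandit $l$ as the pathwise solution of $\dot z_l=z_lQ_{l,J(s)}$ started from the point mass at $X_l(0)$.

**Lemma 3.** *Let the cut-off $J(s)$ be any adapted piecewise constant process. Let $\mathcal L$ be a set of at most $m$ bandits, and let $|f_l|\le A$. For $T,\epsilon>0$,*
$$\mathbb P\Big(\sup_{s\le T}\Big|\sum_{l\in\mathcal L}\big[f_l(X_l(s))-z_l(s)f_l\big]\Big|>\epsilon m\Big)\le Ce^{-cm}.$$
*The constants depend only on $T$, $\epsilon$ and the bounds on $k$, $A$ and the rates within $\mathcal L$.*

*Proof.* Put $e_l=\delta_{X_l}-z_l$. For a word $\mathbf j=(j_1,\dots,j_r)$ let
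$$F_{\mathbf j}(s)=\sum_{l\in\mathcal L}e_l(s)Q_{l,j_1}\cdots Q_{l,j_r}f_l .$$
Dynkin's formula gives $F_{\mathbf j}(s)=M_{\mathbf j}(s)+\int_0^sF_{(J(s'),\mathbf j)}(s')\,ds'$, with $M_{\mathbf j}$ a martingale. If $\Lambda$ bounds the exit rates, then $|F_{\mathbf j}|\le2Am(2\Lambda)^r$. Iterating $r$ times,
$$\sup_{s\le T}|F_\emptyset(s)|\le e^T\max_{|\mathbf j|<r}\sup_{s\le T}|M_{\mathbf j}(s)|+2Am\frac{(2\Lambda T)^r}{r!}.$$
Fix $r$ so that the last term is at most $\epsilon m/2$. The vector $(Q_{l,j})_{l\in\mathcal L}$ takes at most $kAm+1$ values, so the number of distinct martingales in the maximum is polynomial in $m$. Each has bounded jumps and $\langle M_{\mathbf j}\rangle_T=O(m)$. Now apply (2). ∎

*Proof of Theorem 1.* We trap the cut-off in a shrinking sequence of intervals. The use of fixed labels to build up a set of undisturbed bandits is borrowed from [7, 17]. There the policy is designed to produce such a set; here the margin has to force it.

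*Step 1: the intervals.* Since $u_j-u_{j-1}\ge\gamma$, the increments of $d_j$ lie in $[\gamma,A]$. Also $\gamma\le u_1\le1$. Put $\alpha=\gamma/(6kA^2)$. By enlarging $C$ we may assume $m\ge\max(\sqrt n,1/\alpha)$.

Start from $[p_0,q_0]=[0,m_0]$. Given $[p_r,q_r]$, of length $m_r$, stop if $m_r\le m$. Otherwise let $\mathcal L_r$ be the set of bandits with $\sigma_{l,p_r}\ne\sigma_{l,q_r}$, so that $m_r/(kA)\le|\mathcal L_r|\le m_r$.

Define $U_r^\pm$ as a sum over bandits. A bandit in $\mathcal L_r$ contributes $u_\tau^\pm$ for the part of its ladder from $\sigma_{l,p_r}$ to $\sigma_{l,q_r}$. Any other bandit contributes the mean consumption of $\sigma_{l,p_r}$. Then
$$U_r^--U_r^+\ge6A\alpha m_r,\qquad d_{p_r}\le U_r^+,\qquad d_{q_r}\ge U_r^- .$$
If $U_r^+\le B-3A\alpha m_r$, obtain the next interval by raising $p_r$ by $\lceil\alpha m_r\rceil$. Otherwise $U_r^-\ge B+3A\alpha m_r$, and we lower $q_r$ by that amount.

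As $\lceil\alpha m_r\rceil\le2\alpha m_r$, we have $m_r/2\le m_{r+1}\le(1-\alpha)m_r$. In the first case $d_{p_{r+1}}<B$, and in the second $d_{q_{r+1}}>B$. So every interval contains $j^*$. The construction stops at some $\bar r\le C\log(2+n/m)$.

*Step 2: one contraction.* Let $S\ge\tau$ be a large integer constant, let $t\ge\bar rS$, and put $t_r=t-(\bar r-r)S$. Let $E_r$ be the event that $J\in[p_r,q_r]$ throughout $[t_r,t]$. We claim that
$$\mathbb P\big((E_0\cap\dots\cap E_r)\setminus E_{r+1}\big)\le C(\bar r-r)e^{-cm_r^2/n}.\tag{3}$$
We treat the case in which $p_r$ is raised, the other being symmetric. Since $D_j$ has increments at most $1$, it is enough to show that, on $E_0\cap\dots\cap E_r$ and outside an event of the stated probability,
$$D_{p_r}(X(s))\le U_r^++\alpha m_r\qquad(t_{r+1}\le s\le t).$$
There are three errors, each of which we bound by $\alpha m_r/3$.

First consider $\mathcal L_r$. For $r\le i<\bar r$, start shadows at time $t_i$ and apply Lemma 3 with $T=2S$ and $f_l=\sigma_{l,p_r}$. On $E_r$, each shadow follows a schedule in the relevant part of its ladder. From time $t_{i+1}$ to time $t$ it therefore satisfies $z_lf_l\le u^+_\tau$. Since $m_r\le kAn$, the failure probability is of the form (3).

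Next consider $l\notin\mathcal L_r$, and let $\rho(l)\in\{1,\dots,r\}$ be the first $\rho$ with $l\notin\mathcal L_\rho$. This bandit follows $\sigma_l^*$ from time $t_{\rho(l)}$. Construct all bandits by thinning independent Poisson processes, one for each bandit and ordered pair of states. Copies of bandit $l$ run under $\sigma_l^*$ from the same processes then move independently until they meet, and together afterwards. Let $Y_l$ be a stationary copy of this kind, with independent initial state.

Let $\chi_l$ indicate that the copies started from all states at time $t_{\rho(l)}$ have not all met by time $t_{r+1}$. The $\chi_l$ are independent, and $\chi_l=0$ forces $X_l=Y_l$ on $[t_{r+1},t]$. At most $m_{\rho-1}\le2^{r+1-\rho}m_r$ bandits have $\rho(l)=\rho$. So for large $S$, Lemma 1 gives
$$\mathbb E\sum_l\chi_l\le km_r\sum_{i\ge1}\big(2(1-\kappa)^S\big)^i\le\frac{\alpha m_r}{6A}.$$
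By Hoeffding's inequality, replacing $X_l$ by $Y_l$ changes the demand by at most $\alpha m_r/3$, except with probability $e^{-cm_r^2/n}$.

Finally, let $F(s)$ be the centred sum of $\sigma_l^*(Y_l(s))$ over $l\notin\mathcal L_r$. On an interval of length $S$, write $F$ as its initial value, plus the integral of its drift $\tilde F$, plus a martingale. At each fixed time, $F$ and $\tilde F$ are sums of independent bounded centred variables. Hence $\mathbb Ee^{cF^2/n}\le2$ and $\mathbb Ee^{c\tilde F^2/n}\le2$. By Jensen's inequality the same bound holds for the time average of $|\tilde F|$. Together with (2), this gives $\sup|F|\le\alpha m_r/3$ on the interval, except with probability $Ce^{-cm_r^2/n}$. Summing over intervals proves (3).

*Step 3: conclusion.* The event $E_0$ is certain, and $E_{\bar r}$ implies $|J(X(t))-j^*|\le m$. Also $m_{\bar r-i}\ge m(1-\alpha)^{1-i}$ for $i\ge1$, and $m^2\ge n$. Summing (3) proves (a).

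The gains of $\sigma_{j-1}$ and $\sigma_j$ agree at $I_j$, so $|I_j|\le2\max|g|/\gamma$ and $\omega$ is bounded. On $[I_{j+1},I_j]$, the bias has derivative $-\int_0^\infty(e^{sQ^{\sigma_j}}\sigma_j-u_j)\,ds$ in $W$, up to an additive constant. This is bounded by $A/\kappa$, so shortfalls are uniformly Lipschitz in $W$.

Put $Y=|J-j^*|$. At most $Y$ bandits use a rule other than $\sigma_l^*$, and each such rule has zero shortfall at $W_J$. By (1), $R_{rel}-R_{ind}\le C\,\mathbb E[Y\omega(Y)]$. Part (a) applies in equilibrium, and splitting the range of $Y$ into intervals of length $\sqrt n$ proves (b). ∎

### 3.2. Bandits with positive margin

**Proposition 1.** *The following bandits are dynamically indexable.*

*(a) Every two-state bandit with $A=1$. Those with uniformly bounded rewards and rates in a fixed compact subset of $(0,\infty)$ form a uniform family.*

*(b) Every indexable birth–death bandit with $u_0<\dots<u_M$ whose ladder rules are non-decreasing in the state, and for which more resource never raises a birth rate or lowers a death rate.*

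*(c) Every indexable bandit with $\sum_{i'\ne i}|\lambda_{ii'}(a)-\lambda_{ii'}(a-1)|\le\nu$ for all $i$ and $a\ge1$, where $\nu<\kappa^2/(2A)$.*

*Proof.* (a) Each rule is optimal on a closed interval of charges. The rule $(0,0)$ is optimal on a right half-line and $(1,1)$ on a left half-line. If $(1,0)$ and $(0,1)$ are optimal at the same charge, all shortfalls vanish there and every rule is optimal. Hence one of these two rules covers any gap between the half-lines, and there is a ladder with $M\le2$. Every pair $p<q$ then has $p=0$ or $q=M$. If $p=0$, then $u_1^+=0$ and $u_1^-\ge\kappa$. If $q=M$, then $u_1^-=1$ and $u_1^+\le1-\kappa$.

For the other parts write $Q_j=Q^{\sigma_j}$ and $f_s=e^{(t-s)Q_p}\sigma_p$. For a schedule in $[p,q]$,
$$z(t)\sigma_p=z(0)f_0+\int_0^tz(s)(Q_{j(s)}-Q_p)f_s\,ds,\tag{4}$$
and $z(0)f_0\to u_p$ uniformly as $t\to\infty$.

(b) Birth–death semigroups preserve non-decreasing functions, so the integrand in (4) is non-positive. Hence $u_t^+\to u_p$. The same argument with $q$ in place of $p$ gives $u_t^-\to u_q$.

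(c) Let $d$ be the largest entry of $\sigma_q-\sigma_p$. The span of $f_s$ is at most $A(1-\kappa)^{\lfloor t-s\rfloor}$, so the integral in (4) is at most $d\nu A/\kappa$ in size. Also $z(t)(\sigma_q-\sigma_p)\ge\kappa d$ for $t\ge1$. Thus $\Gamma\ge\kappa-2\nu A/\kappa$. ∎

By Theorem 1, any finite selection from these three classes may be mixed in any proportions and at any budget.

### 3.3. A negative margin can always be exploited

**Theorem 2.** *Let $\mathfrak B$ be an indexable bandit with $I_1>\dots>I_M$ and $\Gamma<0$. There are a dynamically indexable multi-action bandit $\mathfrak C$ and positive integers $\mu,b$ with the following property. For $\mu n$ copies of $\mathfrak B$, $n$ copies of $\mathfrak C$, budget $bn$ and any fixed tie-breaking order,*
$$\liminf_{n\to\infty}\,(R_{opt}-R_{ind})/n>0 .$$

The bandit $\mathfrak C$ is a clock. When the clocks are in step, they drive the charge around a schedule on which $\mathfrak B$ violates Definition 2. The demand of $\mathfrak B$ then pushes the charge slightly beyond each end of its range, and these two signals together keep the clocks in step. We show that the clocks fall into step exponentially more readily than they fall out of it.

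**The schedule.** Take $p<q$ with $\lim_t(u_t^+-u_t^-)>0$. Choose two long schedules of equal length which nearly attain $u_t^+$ and $u_t^-$. By Lemma 1 they nearly attain them from every initial law. Alternate the two, and rescale time so that the period is $2\pi$. Rescaling changes no index, margin or average reward. We obtain a periodic schedule $j(\cdot)$ in $[p,q]$ whose periodic solution $z^*$ satisfies $z^*(\pi)\sigma_p>z^*(0)\sigma_q$.

Choose a rational $u^\circ$ such that
$$\delta:=u^\circ-z^*(0)\sigma_q>0,\qquad z^*(\pi)\sigma_p-u^\circ\ge\delta,$$
and an integer $\mu\ge400/\delta$ for which $\mu u^\circ$ is an integer. Choose charges $H>w_p>\dots>w_q>L$ with $w_j\in(I_{j+1},I_j)$, $H<I_p$ and $L>I_{q+1}$. For a large integer $K$, put
$$b=K+1+\mu u^\circ,\qquad\varepsilon=2\mu\delta/K,\qquad\xi=\varepsilon/1000 .$$

**The clock.** Its state consists of a phase $\phi$, which is a multiple of $2\pi/N$ modulo $2\pi$, and a flag, *armed* or *unarmed*. We write $|\phi|$ for distance from $0$ on the circle. The clock can use $A=2K+2$ units, and level $a$ grants the first $a$ of them. In order, they are:

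* $\lfloor K(1-\cos\phi)/2\rfloor$ units with target index $H+1$;
* one unit, the *upper sensor*, with target $H$;
* $K$ units with target $w_{j(\phi)}$;
* one unit, the *lower sensor*, with target $L$;
* the remaining units, with target $L-1$.

Its transitions are as follows.

| Transition | Condition | Effect | Rate |
|---|---|---|---|
| tick | none | $\phi\to\phi+2\pi/N$ | $N/(2\pi)$ |
| redraw | unarmed | $\phi$ becomes uniform | $\eta$ |
| reset | armed, lower sensor granted, $\lvert\phi\rvert>\sqrt\varepsilon$ | $\phi\to0$ | $\eta$ |
| arming | unarmed, upper sensor refused | becomes armed | $\eta$ |
| arming | unarmed | becomes armed | $\zeta$ |
| disarming | armed | becomes unarmed | $\eta^{3/2}$ |

Each row is driven by its own Poisson process, whose rings are ignored when the condition fails. The rate $\zeta>0$ serves only to give irreducibility.

Parameters are fixed in this order: $K$ large; two constants $S_0$ and $S$, introduced below; $\eta$ small; $N$ large; and $\zeta\le\eta^{3/2}\xi/4$ small. Only then does $n\to\infty$.

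**Lemma 4.** *The clock can be given rewards which make it dynamically indexable, with the targets as its indices. For $W<H$, every level which refuses the upper sensor then has shortfall at least $(H-W)/2$.*

*Proof.* Go through the targets in decreasing order. At each step grant one more unit in every state which still has a unit with the current target. This is our candidate ladder. Its rules depend only on $\phi$, and each sensor forms a single step.

Suppose first that $\zeta=0$. Under any schedule, the mean time to a redraw is at most $\eta^{-1}+2\eta^{-3/2}\le3\eta^{-3/2}$. For a ladder rule $\sigma$ with mean consumption $u$, let $v$ solve $Q^\sigma v=u-\sigma$. Let $v_0(\phi)$ solve the corresponding equation for ticks alone. Summing around the circle shows that $v_0$ has span at most $2\pi A$.

The function $Q^\sigma(v-v_0)$ has equilibrium mean zero and differs from a constant by at most $2\pi A\eta$. It is therefore bounded by $4\pi A\eta$. A redraw is a regeneration, so Dynkin's formula bounds the span of $v$ by $26\pi A\eta^{-1/2}$, uniformly in $N$. Granting one unit changes the rates by at most $\eta$ in total. Hence $|(Q(a)-Q(a-1))v|\le1/4$ for small $\eta$. The chains are unichain, so by continuity, for small $\zeta>0$,
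$$|(Q(a)-Q(a-1))v|\le1/2.\tag{5}$$

Let $\sigma^W$ grant the units with target above $W$. Let $u^W,v^W$ correspond to it, with $v^W=0$ for $W\ge H+1$. Define
$$r^W=\int_W^\infty u^w\,dw,\qquad h^W=\int_W^\infty v^w\,dw,\qquad\Phi^W(i,a)=g(i,a)-Wa+(Q(a)h^W)(i).$$
Take $g(i,0)=0$. If unit $a$ in state $i$ has target $I$, choose $g(i,a)$ so that $\Phi^I(i,a)=\Phi^I(i,a-1)$. Then
$$\Phi^W(i,a)-\Phi^W(i,a-1)=\int_W^I\big[1+((Q(a)-Q(a-1))v^w)(i)\big]\,dw,$$
and the integrand is at least $1/2$ by (5). So $\sigma^W(i)$ maximises $\Phi^W(i,\cdot)$. The maximum is continuous in $W$, vanishes for large $W$, and has derivative $-u^W$ between targets. It therefore equals $r^W$. This verifies the optimality equation, the ladder and the shortfall bound.

It remains to check the margin. If a range of the ladder contains both sensor steps, its first rule is at most $K$ and its last is at least $K+2$ in every state. For any other range, either every rule grants the upper sensor or every rule refuses the lower one. When $\zeta=0$, no reset can then follow a redraw. The phase is thus uniform from the first redraw onwards, and $u_t^--u_t^+$ has limit at least $1/N$. So all these differences are positive at some finite $t$, and by continuity they remain so for small $\zeta$. ∎

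We measure synchrony by Kuramoto's order parameter [8],
$$Z=\frac1n\sum_{\text{clocks}}e^{\mathrm i\phi_l}=(1-V)e^{\mathrm i\psi}.$$
Thus $V$ is the average of $1-\cos(\phi_l-\psi)$, and
$$1\mp\operatorname{Re}Z=V+(1-V)(1\mp\cos\psi).\tag{6}$$

**Lemma 5.** *There are $T\ge2\pi$ and $C,c>0$, independent of $\eta,N,\zeta$, such that from any state with $V\le\varepsilon$ the following hold with probability at least $1-Ce^{-cn}$.*

*(a) $|Z(s)-Z(0)e^{\mathrm is}|\le3\xi$ for $s\le2T$.*

*(b) Throughout $[T,2T]$, all lower sensors are granted when $1-\operatorname{Re}Z<0.99\varepsilon$, and all are refused when $1-\operatorname{Re}Z>1.01\varepsilon$. All upper sensors are refused when $1+\operatorname{Re}Z<0.99\varepsilon$.*

*Proof.* Take $\eta$ small and $N$ large. Independently, and with probability at least $1-\xi/2$, each clock has no redraw or reset ring by time $2T$ and stays within $\xi$ of $\phi_l(0)+s$. By Hoeffding's inequality all but $\xi n$ clocks do so, outside an event of probability $e^{-cn}$. This gives (a).

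Let $W\in(L-1,H+1)$ not be an index. Let $P(W)$ be the fraction of clocks with $w_{j(\phi)}>W$, and let $U(W)$ be the average demand of the copies of $\mathfrak B$ at charge $W$. The excess of total demand over $bn$, multiplied by $2/(Kn)$, is
$$\mathcal E(W)=2P(W)-1-\operatorname{Re}Z+\varepsilon\Big[\frac{U(W)-u^\circ}{\delta}+e\Big],\qquad|e|\le\frac2{\mu\delta}\le\frac1{200}.\tag{7}$$
The term $e$ accounts for rounding and for the sensors. If $\mathcal E(W)<0$, the heuristic takes every step of index above $W$. If $\mathcal E(W)>0$, it takes no step of index below $W$. The bracket in (7) is bounded independently of $K$, as are the implied constants below.

Put $s'=\psi(0)+s$ and $\theta=\varepsilon^{1/5}$. By (a), $\operatorname{Re}Z=\cos s'+O(\varepsilon)$, and the average of $1-\cos(\phi_l-s')$ is at most $2\varepsilon$. So only a fraction $O(\varepsilon^{3/5})$ of the phases lie further than $\theta$ from $s'$.

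Suppose that $s'$ is further than $\theta$ from $0$, $\pi$ and the jumps of $j(\cdot)$. Then $1\pm\operatorname{Re}Z\ge\varepsilon^{2/5}/4$. By (7), $\mathcal E$ is positive just below $w_{j(s')}$ and negative just above it. Hence every copy of $\mathfrak B$ uses $\sigma_{j(s')}$.

The remaining times have measure $O(\theta)$ per period. By Lemma 1 and variation of constants, the shadow of every copy of $\mathfrak B$ satisfies
$$\|z_l(s)-z^*(s')\|_1=O\big(\theta+(1-\kappa)^{\lfloor s\rfloor}\big).$$
Take $T$ and $K$ large, and apply Lemma 3 to these copies. Outside an event of probability $Ce^{-cn}$, throughout $[T,2T]$, the demand $U(W)$ is within $\delta/500$ of $z^*(s')\sigma_q$ for $W$ near $L$, and of $z^*(s')\sigma_p$ for $W$ near $H$.

On either side of $L$ we have $P=1$. So $\mathcal E>0$ there unless $1-\operatorname{Re}Z=O(\varepsilon)$. In that case $|s'|=O(\sqrt\varepsilon)$, and the bracket is within $0.01$ of $-1$. Just above $H$ we have $P=0$. If $1+\operatorname{Re}Z<0.99\varepsilon$, then $|s'-\pi|=O(\sqrt\varepsilon)$, and the bracket is at least $0.99$. This proves (b). ∎

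Call the interval $[(i+1)T,(i+2)T]$ *bad* if $V(iT)\le\varepsilon$ and the conclusions of Lemma 5, started at time $iT$, fail. Count $[0,T]$ as bad too, and call the other intervals good.

Suppose that $V\le0.98\varepsilon$ throughout $[iT,(i+2)T]$ and that $[(i+1)T,(i+2)T]$ is good. By (6), within that interval all lower sensors are granted when $|\psi|\le0.1\sqrt\varepsilon$, and all upper sensors are refused when $|\psi-\pi|\le0.1\sqrt\varepsilon$. We call these times the *lower* and *upper windows*. By Lemma 5(a), each occupies time at least $0.1\sqrt\varepsilon$ in the interval.

Let $\mathcal S$ be the set of system states with $V\le0.95\varepsilon$ and at most $\xi n$ unarmed clocks. Let $\mathcal O$ be the set with at most $\xi n$ armed clocks.

**Lemma 6.** *Given $K'$, take $S$ large enough, and then $\eta$ small and $N$ large. Uniformly over $x\in\mathcal S$ and $t\in[S/\eta,2S/\eta]$, we have $\mathbb P_x(X(t)\notin\mathcal S)=O(e^{-K'n})$.*

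*Proof.* Call an event *negligible* if its probability is $O(e^{-K'n})$. Reveal the disarming processes at time $0$, which does not affect Lemma 5. Let $\mathcal C$ consist of the initially armed clocks with no disarming ring by time $t$. These clocks are never redrawn. Put
$$Z'=n^{-1}\sum_{l\in\mathcal C}e^{\mathrm i\phi_l}=(1-V')e^{\mathrm i\psi'}.$$
The following statements hold outside negligible events.

(i) *There are at most $\xi n/2$ disarming rings, so that $|Z-Z'|\le2\xi$.* Their number is Poisson with mean at most $2S\eta^{1/2}n$, and $\eta$ is small.

(ii) *There are at most $2b_0+1$ bad intervals, where $b_0=\lceil K'/c\rceil$.* By the Markov property, $b_0$ specified intervals of equal parity, other than the first, are all bad with probability at most $(Ce^{-cn})^{b_0}$. The number of choices does not depend on $n$.

(iii) *Resets in bad intervals change $V'$ by at most $\xi$ in total.* In any $2b_0+1$ intervals, the number of reset rings is Poisson with mean $O(\eta n)$. For small $\eta$ it is at most $\xi n/2$.

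(iv) *Over any period, the net increase in $V'$ due to ticks is at most $\xi$.* By convexity of the modulus, a tick of $l\in\mathcal C$ raises $V'$ by at most
$$-n^{-1}\operatorname{Re}\big(e^{\mathrm i(\phi_l-\psi')}(e^{2\pi\mathrm i/N}-1)\big).$$
The sum of these terms has drift at most $\pi/N$, jumps at most $2\pi/(Nn)$, and predictable variation at most $2\pi t/(Nn)$. Apply (2) with $N$ large.

Now consider a reset in $\mathcal C$ during a good interval, before $V$ has exceeded $0.98\varepsilon$, at a time when $V'\ge0.93\varepsilon$. Then $V\ge0.928\varepsilon$ and $1-\operatorname{Re}Z\le1.01\varepsilon$. By (6) and (i), $|\psi'|\le0.42\sqrt\varepsilon$. The clock being reset therefore has $|\phi-\psi'|\ge0.58\sqrt\varepsilon$. So the reset lowers $V'$ by at least
$$n^{-1}\big(\cos\psi'-\cos(\phi-\psi')\big)\ge\varepsilon/(20n).\tag{8}$$

It follows that $V'$ rises by at most $2\xi$ during any excursion above $0.93\varepsilon$. Since $V'(0)\le0.952\varepsilon$, the process $V$ never exceeds $0.98\varepsilon$. Moreover, if $V'$ ever falls below $0.93\varepsilon$, then $V(t)\le0.95\varepsilon$. By (ii), for small $\eta$ the windows of each kind have total length at least $S\sqrt\varepsilon/(20T\eta)$.

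Suppose that $V'$ never falls below $0.93\varepsilon$. By (8), there are then at most $n$ resets in $\mathcal C$ during good intervals, and so at most $2n$ altogether. In a lower window, the clocks with $|\phi|\le\sqrt\varepsilon$ contribute at most $0.605\varepsilon$ to $V$. So at least $\varepsilon n/10$ members of $\mathcal C$ are eligible for a reset. The compensator of the reset count is thus at least $c_1Sn$, where $c_1>0$ depends only on $\varepsilon$ and $T$.

For a counting process $\mathcal N$ with continuous compensator $\mathcal A$, the process $e^{-\mathcal N+\mathcal A/2}$ is a supermartingale. Hence
$$\mathbb P(\mathcal N\le2n,\ \mathcal A\ge c_1Sn)\le e^{2n-c_1Sn/2},\tag{9}$$
which is negligible for large $S$.

Likewise, if more than $\xi n/2$ clocks stay unarmed throughout $[0,t]$, the upper windows give the count of first armings a compensator of at least $c_1Sn$, after reducing $c_1$. This is negligible by (9). With (i), at most $\xi n$ clocks are unarmed at time $t$. ∎

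**Lemma 7.** *There is $S_0$, depending only on $\varepsilon$ and $T$, such that $\mathbb P_x(X(S_0/\eta)\in\mathcal S)\ge\frac12e^{-3S_0n}$ for all $x\in\mathcal O$ and all large $n$.*

*Proof.* Put $t_0=S_0/\eta$. Condition on the absence of three kinds of ring: reset rings in $[0,t_0]$; arming rings in $[0,t_0/2]$; and redraw rings in $[0,t_0]$ whose new phase is further than $\xi$ from the current time modulo $2\pi$. This event has probability at least $e^{-3S_0n}$. Conditioning simply deletes these rings from the Poisson processes, so Lemma 5 remains valid.

Unarmed clocks are now redrawn at rate at least $\eta\xi/4$. Take $S_0$ so large that $e^{-S_0\xi/8}\le\xi/2$, and take $N$ large. With conditional probability tending to one, all but $2\xi n$ phases stay within $2\xi$ of the current time throughout $[t_0/2,t_0]$. There $V\le5\xi$.

With conditional probability tending to one, no interval in this second half is bad. Its upper windows then have total length at least $S_0\sqrt\varepsilon/(40T\eta)$. For large $S_0$, the last paragraph of the preceding proof shows that at most $\xi n$ clocks are unarmed at time $t_0$, again with conditional probability tending to one. ∎

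*Proof of Theorem 2.* Apply Lemma 6 with $K'=3S_0+1$ and $S\ge S_0$, and put $t=(S_0+S)/\eta$. Over time $t$, a state of $\mathcal O$ leads to $\mathcal S$ with probability at least $\frac14e^{-3S_0n}$. A state of $\mathcal S$ leads outside $\mathcal S$ with probability $O(e^{-K'n})$. The two sets are disjoint, and in equilibrium the flows into and out of $\mathcal S$ balance. So $\mathcal O$ has equilibrium probability $O(e^{-n})$.

For large $n$, the mean number of armed clocks is therefore at least $\xi n/2$. Balancing the arming and disarming rates gives
$$\eta\,\mathbb E[\text{number of refused upper sensors}]\ge\eta^{3/2}\xi n/2-\zeta n\ge\eta^{3/2}\xi n/4 .$$

If $W_j\ge H$, the rules $\sigma_{l,j}$ allow no resets, so each clock has uniform equilibrium phase and mean consumption at most $K/2+1$. For large $K$ this gives $d_j<bn$. Hence $W^*\le w_p$. By (1) and Lemma 4,
$$R_{rel}-R_{ind}\ge(H-w_p)\eta^{1/2}\xi n/8 .$$
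Lemma 2 completes the proof. ∎

## 4. Suboptimality in three dimensions

Theorem 4 of [5] asserts that the heuristic is asymptotically optimal for identical indexable three-state bandits, for every $A$. For $A=1$ this is the theorem of [15]. Three-state counterexamples are known in discrete time [2], but they do not bear on this assertion.

Consider a machine which cycles through the states $1$ (worn), $2$ (failed) and $3$ (new). Take $A=2$ and the following data.

| State | Exit rate at levels $0,1,2$ | Reward at levels $0,1,2$ |
|---|---|---|
| 1 | $5,\ 1,\ 1$ | $0,\ 8,\ 11$ |
| 2 | $1,\ 1,\ 1$ | $0,\ 10,\ 19$ |
| 3 | $1,\ 1,\ 1$ | $0,\ 2,\ 3$ |

**Theorem 3.** *This bandit is indexable, with six distinct indices. For $n$ copies and $B=19n/20$, with $n$ a multiple of $20$, we have $\liminf_n(R_{opt}-R_{ind})/n>0$.*

*Proof.* In states 2 and 3 the level does not affect the motion, so it should maximise the net reward rate. Put
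$$F(W)=\max(0,10-W,19-2W)+\max(0,2-W,3-2W),\qquad f(W)=\max(8-W,11-2W).$$
The best gain is $5F/11$ with level 0 in state 1, and $(f+F)/3$ with a positive level there. The latter exceeds the former by $(11f-4F)/33$. The function $11f-4F$ has slope at most $-3$ and vanishes at $W=4$. So the ladder is
$$000,\quad010,\quad020,\quad120,\quad220,\quad221,\quad222,$$
with indices $10,9,4,3,2,1$.

The mean consumptions increase along the ladder, with $u_2=10/11$ and $u_3=1$. Hence $W^*=4$. At this charge $r=5$ and $h=(5,6,0)$. The shortfalls in the three states are $(0,0,1)$, $(11,5,0)$ and $(0,2,5)$. Let $\varrho$ be the fraction of bandits with positive shortfall. By (1) and Lemma 2, it suffices to bound the equilibrium mean of $\varrho$ away from zero.

Let $z_i$ be the fraction of bandits in state $i$, and let $s$ be the fraction which are in state 1 at a positive level. The budget gives $|s-(19/20-2z_2)|\le2\varrho$. The drifts of $z_2$ and $z_3$ are $5z_1-4s-z_2$ and $z_2-z_3$. So $y=(z_2-2/5,\ z_3-2/5)$ has drift
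$$(2y_1-5y_2,\ y_1-y_2)+O(\varrho).\tag{10}$$
Near $y=0$ we have $0<19/20-2z_2<z_1$, and hence $\varrho=0$.

The form $E(y)=y_1^2-3y_1y_2+5y_2^2$ is positive definite, and its derivative along the linear part of (10) is $E$ itself. The jumps of $ny$ are $(1,0)$, $(-1,1)$ and $(0,-1)$, at total rate between $n$ and $5n$. The generator $\mathcal G$ of the system therefore satisfies
$$\mathcal GE\ge E+1/n-C\varrho .$$
In equilibrium it follows that $\mathbb EE\le C\,\mathbb E\varrho$.

It remains to show that $y$ does not concentrate at zero. Choose $v_0>0$ such that $\varrho=0$ on $\{E\le3v_0\}$. Let $\chi$ be smooth and non-decreasing, with $\chi(v)=v$ for $v\le2v_0$ and $\chi$ constant for $v\ge3v_0$. Put $\Psi=\log(\chi(E)+C_0/n)$ for a large constant $C_0$.

A jump changes $E$ by $O(\sqrt E/n+n^{-2})$. Using $\log(1+x)\ge x-x^2$ for small $|x|$, we find on $\{E\le v_0\}$ that
$$\mathcal G\Psi\ge\frac{E+1/n}{E+C_0/n}-\frac{C(E+n^{-2})}{n(E+C_0/n)^2}\ge\frac1{2C_0},$$
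provided $C_0\ge\max(1,2C)$ and $n$ is large. On $\{E>v_0\}$, the first-order Taylor term of $\mathcal G\Psi$ is non-negative, because $\chi'(E)\ne0$ only where $\varrho=0$. The remainder there is $O(1/n)$. Since $\mathbb E\,\mathcal G\Psi=0$, we obtain $\mathbb P(E\le v_0)=O(1/n)$. Hence $\mathbb E\varrho\ge v_0/C-o(1)$. ∎

**Remark 2.** Each failure withdraws resource from two worn machines, which then fail faster. The proof of [5, Lemma 1] treats the levels as fixed when finding the coefficient of $z_1$ in the net flow into state 1, and so omits this effect. After $z_2$ is eliminated, that coefficient is $+3$ near the equilibrium above, whereas the lemma asserts that it is non-positive.

### 4.1. A worked example

The following two-state bandit with $A=2$ has negative margin. State 1 has exit rates $(4,4,1)$ and rewards $(0,8,8)$. State 2 has exit rate $1$ at every level and rewards $(0,2,3)$.

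In state 1, level 1 beats level 0 exactly when $W<8$. Level 2 beats level 1 exactly when $24-8W-3\max(0,2-W,3-2W)>0$, that is, when $W<3$. The ladder is therefore $00,10,20,21,22$, with indices $8,3,2,1$.

The equilibrium probability of state 1 is $1/5$ under rule $10$ and $1/2$ under rule $20$. Constant schedules give $u_t^+(1,2)\ge1/2$ and $u_t^-(1,2)\le2/5$, so $\Gamma\le-1/10$.

For copies of this bandit alone, the fluid limit is one-dimensional. It has a single rest point, because mean consumption increases strictly along the ladder, and this point is therefore a global attractor. By Theorem 2, asymptotic optimality is nevertheless lost on adding a second type of bandit, for which the heuristic is asymptotically optimal on its own.

## 5. Conclusion

For irreducible finite-state bandits in continuous time, asymptotic optimality of the greedy index heuristic can be certified one bandit at a time. Positive margins, with uniform constants, suffice for every population and every budget. No bandit with distinct indices and negative margin can be added to the dynamically indexable class without losing this guarantee.

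The converse concerns guarantees which survive mixing. A particular population may behave well despite a negative margin, as in Section 4.1. We have not settled the case $\Gamma=0$, or the converse for tied indices. Our clock uses many resource levels, so it is also open whether Theorem 2 holds with a two-action partner. Finally, the queueing model of [4] has infinitely many states and would need a version of Theorem 1 without uniform margins.

## References

[1] J. Fu, B. Moran, and P. G. Taylor. A restless bandit model for resource allocation, competition, and reservation. *Operations Research*, 70(1):416–431, 2022.

[2] N. Gast, B. Gaujal, and C. Yan. Exponential asymptotic optimality of Whittle index policy. *Queueing Systems*, 104:107–150, 2023. See also arXiv:2012.09064.

[3] J. C. Gittins. Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society, Series B*, 41(2):148–177, 1979.

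[4] K. D. Glazebrook, D. J. Hodge, and C. Kirkbride. General notions of indexability for queueing control and asset management. *The Annals of Applied Probability*, 21(3):876–907, 2011.

[5] D. J. Hodge and K. D. Glazebrook. On the asymptotic optimality of greedy index heuristics for multi-action restless bandits. *Advances in Applied Probability*, 47(3):652–667, 2015. Results are numbered as in the version of 5 August 2014.

[6] Y. Hong, Q. Xie, Y. Chen, and W. Wang. Restless bandits with average reward: breaking the uniform global attractor assumption. arXiv:2306.00196, 2023.

[7] Y. Hong, Q. Xie, Y. Chen, and W. Wang. Unichain and aperiodicity are sufficient for asymptotic optimality of average-reward restless bandits. arXiv:2402.05689, 2024.

[8] Y. Kuramoto. *Chemical Oscillations, Waves, and Turbulence*. Springer, Berlin, 1984.

[9] D. Narasimha and N. Gast. Model predictive control is almost optimal for heterogeneous restless multi-armed bandits. arXiv:2511.08097, 2025.

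[10] J. Niño-Mora. Multi-gear bandits, partial conservation laws, and indexability. arXiv:2601.13026.

[11] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of optimal queuing network control. *Mathematics of Operations Research*, 24(2):293–305, 1999.

[12] S. van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *The Annals of Statistics*, 23(5):1779–1801, 1995.

[13] I. M. Verloop. Asymptotically optimal priority policies for indexable and nonindexable restless bandits. *The Annals of Applied Probability*, 26(4):1947–1995, 2016.

[14] R. R. Weber and G. Weiss. On an index policy for restless bandits. *Journal of Applied Probability*, 27(3):637–648, 1990.

[15] R. R. Weber and G. Weiss. Addendum to 'On an index policy for restless bandits'. *Advances in Applied Probability*, 23(2):429–430, 1991.

[16] P. Whittle. Restless bandits: activity allocation in a changing world. *Journal of Applied Probability*, 25A:287–298, 1988.

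[17] X. Zhang, Y. Hong, and W. Wang. Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs. arXiv:2502.06072, 2025.
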